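# Fundamental Limits of Covert Packet Insertion in Networks with Poisson Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that adds packets to a Poisson stream on one link can hide on the order of $\sqrt T$ of them in time $T$. We determine when this square-root law holds in a network, where cooperating relays can reroute or encode the overt packets to make room. The overt flows are independent Poisson processes, payloads are delivered without error but possibly out of order, and timing carries no payload information. The warden watches one of several sets of links, none of which is crossed twice by an overt route or a relay-to-relay hop. For every such network we give a necessary and sufficient condition for the square-root law, and we find its exact constant under a relative entropy constraint. If the relays only forward packets, the condition is a shortest-path condition, and the covert throughput is $\Theta(T)$ whenever it fails. If the relays can code, this dichotomy is false: for every rational $\gamma\in(1/2,1)$ we construct a network whose optimal covert throughput is $\Theta(T^\gamma)$. Moreover, no algorithm decides whether a given network with coding relays obeys the square-root law. The orders hold for every sufficiently small fixed bound on the warden's advantage over guessing.

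## I. Introduction

Encryption hides what is said, but not that someone is speaking. Covert communication aims to hide the transmission itself. Its basic limit is the square-root law, proved for Gaussian channels by Bash, Goeckel and Towsley [1]. Exact constants for memoryless channels followed in [2], [3].

Soltani, Goeckel, Towsley and Houmansadr [4] carried the law over to packet channels. In their model Jack sends packets to Steve, Alice inserts her own packets into the stream, and Bob removes them. The warden Willie observes packet timings either before or after Bob, at a location unknown to Alice and Bob. With Poisson traffic Alice can insert on the order of $\sqrt T$ packets in time $T$, and Willie detects any larger order by counting. Dvorkind and Cohen [5] computed the exact detection performance for Poisson insertion on one link. Covert insertion of jobs into a single queue is studied in [6], [7]. Covert transmission over parallel paths and over wireless relays is studied in [8], [9].

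A packet network offers Alice a resource that a single link does not. Since Willie cannot read packets, a relay may put one of Alice's payloads in the place of one of Jack's, provided that Jack's payload reaches Steve by other means. It might take another route, or be combined with other payloads by network coding. A counter on Alice's link then sees nothing unusual. We therefore ask which networks obey the square-root law, and what replaces the law in the others.

We answer in the model of Section II. Traffic is Poisson, delivery is error-free, reordering is allowed, timing carries no payload information, and Willie never sees the same packet twice in normal operation. Orders of growth refer to a sufficiently small fixed covertness level.

1. The square-root law holds if and only if the links admit weights that we call a *certificate*. Under a relative entropy constraint, the exact constant is an infimum over certificates (Theorem 1). Special cases are a minimum cut and the square root of an effective conductance.
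2. For forwarding relays, a certificate is a length function that makes every overt route a shortest path and keeps Alice and Bob apart. Without one, Alice attains a positive rate. Thus the throughput is $\Theta(\sqrt T)$ or $\Theta(T)$, and a linear program decides which (Theorem 2).
3. For coding relays, every rational exponent between $1/2$ and $1$ occurs in some network (Theorem 3). Whether the square-root law holds is undecidable (Theorem 4).

Several tools come from earlier work. Buffering at the receiver and then replacing packets is the method of [4]. Relays that transmit on independent Poisson schedules appear in [10]. Length functions are the classical dual objects of multicommodity flow [11]. Our embedding of entropy constraints in a network follows the idea of Chan and Grant [12] and uses the butterfly construction of Dougherty and Zeger [13]. The additional difficulty here is that plain routing must already deliver all overt traffic. The intermediate exponents rest on the non-Shannon inequalities of Matúš [14], in the form given by Kaced and Romashchenko [15]. Undecidability is by reduction from a theorem of Yashfe [16].

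Section II gives the model and Section III characterizes the square-root law. Sections IV and V treat forwarding and coding relays. Sections VI–VIII contain discussion, open problems and conclusions.

## II. System Model and Definitions

### A. System Model

A finite set of cooperating *relays* includes Alice and Bob. The relays are joined by a finite set $E$ of directed *tunnels*. A tunnel is a fixed route through honest routers. It crosses a given subset, possibly empty, of a finite set of *monitored links*. Several tunnels may cross the same link, and transit is instantaneous. Bob is reachable from Alice, and every path from Alice to Bob crosses a monitored link.

There are finitely many overt flows. Flow $f$ is a Poisson process of rate $\lambda_f>0$. It enters at an *ingress* relay, follows a path $P_f$ of tunnels to an *egress* relay, and leaves on its own *exit link*. Let $c_w$ be the total rate of the flows that cross monitored link $w$. Each monitored link may also carry Poisson background traffic that meets no relay, and its total rate is $\mu_w>0$. All flows and background processes are independent. Every payload is a string of $B\ge1$ bits, with $B$ fixed. The payloads of Alice and of the flows are independent and uniform.

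Willie's *location* is either one exit link or one set $W$ from a given family of sets that covers the monitored links. He records the packet times in $[0,T]$ on each link of his location, and sees no contents. The relays do not know his location. We assume that **no tunnel and no path $P_f$ crosses a location more than once**. Under the null hypothesis $H_0$ the relays pass each packet along its path at once, so Willie sees independent Poisson processes.

Under the alternative $H_1$ the relays start with empty buffers and run a *scheme*. Its random *schedule* specifies the arrivals, the times at which tunnels are used, the packets released on exit links, and the number $N_a$ of Alice's payloads that Bob outputs. As in [4], timing is not used to send messages, so the schedule is independent of the payloads. For each value of the schedule:

- every payload sent is a function of the payloads that its sender holds;
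- an exit link carries only unaltered packets of its flow, each at most once and in any order;
- Bob recovers Alice's first $N_a$ payloads exactly.

As in [4], overt packets may remain in buffers at time $T$. Relays may send *fillers*, which are packets with a constant payload, on tunnels. Headers are hidden from Willie and are determined by the schedule. We consider two kinds of relays.

*Assumption 1 (Forwarding relays).* Every payload sent is a filler or a copy of a payload specified by the schedule.

*Assumption 2 (Coding relays).* The functions are arbitrary.

Our converses allow a centrally chosen schedule. Our constructions need only a common clock, private randomness and finitely many header values.

### B. Definitions

Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of Willie's observation under $H_0$ and $H_1$. Let $\mathbb P_{FA}$ and $\mathbb P_{MD}$ be his probabilities of false alarm and missed detection.

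**Definition 1 (Covert throughput).** $M_T(\epsilon)$ is the largest $m$ for which some scheme has $\mathbb P(N_a\ge m)\ge1-\epsilon$ and has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$ for every test at every location. $L_T(\delta)$ is the supremum of $\mathbb E[N_a]$ over schemes with relative entropy $\mathcal D(\mathbb P_1\|\mathbb P_0)\le\delta$ nats at every location.

The first criterion follows [4], and the second is the one used for exact constants in [2]. Throughout, $\delta>0$ is fixed and $0<\epsilon<1/(2n_{\rm loc}+2)$, where $n_{\rm loc}$ is the number of locations. The *square-root law* is the statement $M_T(\epsilon)=\Theta(\sqrt T)$.

**Definition 2 (Code).** An $(m,d,z)$ *code* is a fixed finite sequence of transmissions, allowed by the assumption in force, with the following properties. Initially Alice holds $m$ payloads and the ingress of flow $f$ holds $d_f$. At the end, Bob and the egresses can recover their respective payloads exactly. Exactly $z_w$ of the transmissions cross link $w$.

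Codes can be concatenated, and $m$ or $d_f$ can be lowered by fixing payloads. Every value of a schedule gives a code: fix the undelivered payloads and supply the others in advance. Codes obey the *cut-set bound*: the number of payloads delivered from a set of relays to its complement is at most the number of transmissions leaving the set. To see this, fix the payloads that originate outside the set and count.

For real link weights $\ell=(\ell_w)$, let $\ell(e)$ be the sum of the weights of the links crossed by tunnel $e$. For a path $P$, let $\ell(P)=\sum_{e\in P}\ell(e)$.

**Definition 3 (Certificate).** The weights $\ell$ form a *certificate* if every $(m,d,z)$ code satisfies
$$m+\sum_f\ell(P_f)\,d_f\le\ell\cdot z.\tag{1}$$

In words, no code reduces the weighted cost of the overt traffic, and each covert packet adds at least one unit. Sending a single filler shows that $\ell(e)\ge0$. The definition does not involve the rates.

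Put $\varphi(y)=(1+y)\ln(1+y)-y$, so that $\varphi(y)\sim y^2/2$ as $y\to0$. Suppose that a point process on $[0,T]$ has bounded predictable intensity $\Lambda_s$ in some filtration. By Girsanov's formula [17, Ch. VI] and Jensen's inequality, its relative entropy with respect to a Poisson process of rate $\lambda$ is at most
$$\mathbb E\int_0^T\lambda\,\varphi(\Lambda_s/\lambda-1)\,ds.\tag{2}$$

**Lemma 1.** If a scheme meets the requirements in the definition of $M_T(\epsilon)$ with $m$ packets, there is an $(m,d,z)$ code with
$$d_f=\lambda_fT+O(\sqrt T),\qquad z_w=c_wT+O(\sqrt T).$$
The implied constants depend only on $\epsilon$ and the network.

**Proof.** By Chebyshev's inequality, under $H_0$ all counts at a given location are within $O(\sqrt T)$ of their means with probability at least $1-\epsilon$. By covertness, this event has probability at least $1-2\epsilon$ under $H_1$. The background counts are within $O(\sqrt T)$ of their means with probability at least $1-\epsilon$, and $N_a\ge m$ with probability at least $1-\epsilon$. Since $(2n_{\rm loc}+2)\epsilon<1$, some outcome has all these properties. Take its code. ∎

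## III. The Square-Root Law (Assumptions 1 and 2)

Define
$$\mathcal U=\Big\{v:\ \sum_{w\in W}v_w^2/\mu_w\le1\text{ for every }W\Big\},\qquad\|\ell\|=\max_{v\in\mathcal U}\ell\cdot v.$$
This is a norm because the sets $W$ cover the monitored links. With infima taken over certificates and $\inf\emptyset=\infty$, let
$$C=\inf_\ell\Big\{\|\ell\|+\sum_f\sqrt{\lambda_f}\,\ell(P_f)\Big\},\qquad C_0=\inf_\ell\|\ell\|.$$
Both are positive, since a certificate gives every path from Alice to Bob length at least one.

**Theorem 1.** For every network of Section II, under either assumption,
$$\lim_{T\to\infty}\frac{L_T(\delta)}{\sqrt{2\delta T}}=C.$$
If a certificate exists, then $M_T(\epsilon)=\Theta(\sqrt T)$. Otherwise $M_T(\epsilon)=\omega(\sqrt T)$. Among sequences of schemes that leave $o(\sqrt T)$ overt packets undelivered in expectation, the best limit of $\mathbb E[N_a]/\sqrt{2\delta T}$ under the same relative entropy constraint is $C_0$.

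**Proof.** *(Achievability)* Fix $0<\beta_f\le\sqrt{\lambda_f}$ and
$$0<m_*<\inf_\ell\Big\{\|\ell\|+\sum_f\beta_f\,\ell(P_f)\Big\}.$$
Appendix A shows that there are an $(m,d,z)$ code and numbers $\sigma,\tau>0$ such that
$$\sigma m>m_*,\qquad v:=\sigma z-\tau c\in\operatorname{int}\mathcal U,\qquad0<\tau\lambda_f-\sigma d_f<\beta_f.\tag{3}$$

***Construction:*** Let the code have $k$ transmissions, and put $r=\sqrt{2\delta/T}$. Divide $[0,T]$ into $J$ equal frames. The large integer $J$ and a small $\eta>0$ are chosen below.

Each ingress diverts each arriving packet into a buffer, independently with probability $\tau r$. The other packets travel as under $H_0$. The diverted packets and Alice's packets are the inputs to successive copies of the code.

Each of the $k$ transmissions has its own Poisson process of *slots*, of rate $\sigma r$. At a slot, the sender performs that transmission for the next copy if it has the required inputs, and sends a filler otherwise. From frame $k+2$ on, the egress of $f$ has slots of rate $(1-2\eta)\sigma d_fr$. At each one it releases a decoded packet if it has one. All slot processes are independent.

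***Analysis:*** *(Number of Covert Packets)* Let $\nu=\lfloor(1-\eta)\sigma rT/J\rfloor$. With probability tending to one, in every frame:

- the ingress of each flow $f$ diverts at least $\nu d_f$ packets;
- each transmission has at least $\nu$ slots;
- the egress of each flow $f$ has at most $\nu d_f$ slots.

On this event, induction shows that transmission $i$ is complete for the first $j\nu$ copies by the end of frame $j+i$. These copies are decoded by the end of frame $j+k$. Hence no egress slot finds an empty buffer, and
$$N_a\ge(J-k)\nu m=(1-\eta)(1-k/J)\,\sigma m\sqrt{2\delta T}-O(1).$$
This exceeds $m_*\sqrt{2\delta T}$ when $\eta$ is small and $J$ and $T$ are large.

*(Covertness)* Every tunnel slot is used, and no undiverted packet or slot is seen twice in $W$. The links of $W$ therefore carry independent Poisson processes of rates $\mu_w+rv_w$. Their relative entropy tends to $\delta\sum_{w\in W}v_w^2/\mu_w<\delta$.

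The intensity on an exit link is always $\lambda_f-O(r)$, so the failure event contributes $o(1)$ to (2). The relative entropy there is at most
$$\frac{\delta}{\lambda_f}\Big[\big(\tau\lambda_f-(1-2\eta)\sigma d_f\big)^2+\frac{k+1}{J}(\tau\lambda_f)^2\Big]+o(1).$$
By (3), this is below $\delta$ for small $\eta$ and large $J$ and $T$. Likewise, the expected number of undelivered packets of flow $f$ is
$$\Big[\tau\lambda_f-(1-2\eta)\Big(1-\frac{k+1}J\Big)\sigma d_f+o(1)\Big]\sqrt{2\delta T}\le\beta_f\sqrt{2\delta T}.$$

Taking $\beta_f=\sqrt{\lambda_f}$ achieves $C$. Letting $\beta_f\to0$ slowly achieves $C_0$ with $o(\sqrt T)$ undelivered packets. Pinsker's inequality with $\delta=2\epsilon^2$ gives $\liminf M_T(\epsilon)/\sqrt T\ge2\epsilon C$.

*(Converse)* Consider any scheme that meets the relative entropy constraint, and let $(N_a,d,z)$ be its random code vector. Let $N_w$ be the count on link $w$. The Donsker–Varadhan inequality gives, for all real $\theta_w$,
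$$\delta\ge\sum_{w\in W}\big[\theta_w\mathbb E_1N_w-\mu_wT(e^{\theta_w}-1)\big].$$
Maximizing over $\theta$ yields
$$\delta\ge\sum_{w\in W}\mu_wT\,\varphi\Big(\frac{\mathbb Ez_w-c_wT}{\mu_wT}\Big).$$
The function $\varphi$ is convex and vanishes only at zero, so its arguments here tend to zero uniformly over schemes. Hence $\mathbb Ez-cT\in(1+o(1))\sqrt{2\delta T}\,\mathcal U$. The same argument on an exit link gives $\mathbb Ed_f\ge\lambda_fT-(1+o(1))\sqrt{2\delta\lambda_fT}$.

Let $\ell$ be a certificate. Take expectations in (1) and use $\ell\cdot c=\sum_f\lambda_f\ell(P_f)$:
$$\mathbb E[N_a]\le\ell\cdot(\mathbb Ez-cT)+\sum_f\ell(P_f)(\lambda_fT-\mathbb Ed_f).$$
The first term is at most $(1+o(1))\|\ell\|\sqrt{2\delta T}$. The second is at most $(1+o(1))\sqrt{2\delta T}\sum_f\sqrt{\lambda_f}\,\ell(P_f)$, and it is $o(\sqrt T)$ under the additional delivery requirement. This proves the bounds $C$ and $C_0$. Applying (1) to the code of Lemma 1 gives $M_T(\epsilon)=O(\sqrt T)$. ∎

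## IV. Forwarding Relays (Assumption 1)

The construction above handles only $O(\sqrt T)$ overt packets. To obtain higher orders we process a constant fraction of the overt traffic, in blocks small enough that the resulting backlog stays hidden.

Fix a constant $K$. For a positive integer $n$, an *$n$-plan of value $\bar m\ge1$* consists of the following.

(a) A sequence of codes for the overt traffic, called *blocks*, each with $d_f=\lceil n\lambda_f\rceil$. The transmissions of every block are divided into the same ordered list of at most $K$ *streams*. A stream uses one tunnel. Its payloads are computed from the initial payloads and the earlier streams of the same block.

(b) Numbers $\bar x_i\in[n/K,Kn]$ such that, for every $j$, the total length of stream $i$ in the first $j$ blocks is within $Kn$ of $j\bar x_i$.

(c) A simple path from Alice to Bob, and filler amounts $y_e\ge0$. When stream $i$ carries $\bar x_i$, the path carries $\bar m$, and tunnel $e$ carries a further $y_e$, the load on each monitored link $w$ is within $K$ of $nc_w$.

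**Lemma 2.** Under either assumption there is an $\eta>0$, depending on the network, $K$ and $\epsilon$, such that the following holds for large $T$. If an $n$-plan of value $\bar m$ exists with $\eta\sqrt T/2\le n\le\eta\sqrt T$, then $M_T(\epsilon)\ge\lfloor n\bar m/(2|E|)\rfloor$.

**Proof.** ***Construction:*** There are two phases of length $T/2$. In the first, the egress of $f$ withholds each packet independently with probability $4bn/(\lambda_fT)$. The constant $b$ is chosen below and does not depend on $\eta$. With probability tending to one, each egress collects a stock of at least $bn$ packets.

In the second phase, measure time in units of $T/(2n)$, so that the phase is $[0,n]$. Each ingress diverts packets by independent thinning, at rate $d_f$. The thinning probability is at most $2\eta^2+o(1)<1$. The other packets travel as under $H_0$.

We use independent Poisson slots of rate $\bar x_i$ for stream $i$, $y_e$ for fillers on $e$, $\bar m$ for each hop of Alice's path, and $d_f$ for the egress of $f$. A tunnel slot carries the next payload of its stream or hop if that payload is available, and a filler otherwise. An egress slot releases a stocked or decoded packet if there is one.

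***Analysis:*** *(Buffers)* The diverted arrivals, stream slots and egress slots are a bounded number of Poisson processes, each with total mean $O(n^2)$. By Kolmogorov's inequality there is a constant $a$, independent of $\eta$, such that with probability at least $1-\epsilon/3$ all of them stay within $an$ of their means throughout $[0,n]$. Assume this event.

The inputs of block $j$ have arrived by time $j+D_0$, where $D_0=a/\min_f\lambda_f$. Put $D_i=D_{i-1}+2+2K(K+a)$. We claim that stream $i$ finishes block $j$ by time $j+D_i$. Both statements concern only times up to $n$.

Suppose that the claim holds for the earlier streams but fails for stream $i$ at $s=j+D_i$. Let $u$ be the last time up to $s$ at which this stream sent a filler, or zero if it sent none. Let $j_0\le j$ be the block on which it was then working. Either $u=0$ or an input of that block was missing, so $u\le j_0+D_{i-1}$. Every slot in $(u,s]$ carries a payload from blocks $j_0,\dots,j$. Therefore
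$$(j-j_0+D_i-D_{i-1})\bar x_i-2an\le(j-j_0+1)\bar x_i+2Kn.$$
This contradicts $\bar x_i\ge n/K$, and the claim follows.

Let $D$ be the largest $D_i$. By time $s$, the egress of $f$ has decoded at least $(s-D-1)d_f$ packets and has had at most $sd_f+an$ slots. With $b=(D+1)(1+\max_f\lambda_f)+a$, no egress slot finds an empty buffer.

*(Covertness)* Compare the scheme with an ideal one in which every egress slot is used. Willie's observations in the two schemes differ with probability at most $\epsilon/3+o(1)$. In the ideal scheme each location sees independent Poisson processes. In the original time units, their rates are deterministic and differ from the null rates by $O(n/T)$. By (2), the relative entropy is $O(n^2/T)=O(\eta^2)$, with a constant independent of $\eta$. For small $\eta$, Pinsker's inequality makes the total variation distance of the actual scheme from $H_0$ at most $\epsilon$.

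*(Number of Covert Packets)* Split the second phase into $|E|$ equal parts. With probability tending to one, for each $i$ the $i$th hop of Alice's path has at least $n\bar m/(2|E|)$ slots in the $i$th part. At least that many packets reach Bob. ∎

**Theorem 2.** Under Assumption 1, $\ell$ is a certificate if and only if

1. $\ell(e)\ge0$ for every tunnel $e$;
2. every $P_f$ is a shortest path between its endpoints;
3. every path from Alice to Bob has length at least one.

If such weights exist, then $M_T(\epsilon)=\Theta(\sqrt T)$. Otherwise $M_T(\epsilon)=\Theta(T)$.

**Proof.** In a forwarding code, each delivered payload can be traced back along a simple path, and different payloads use different transmissions. Every code vector is therefore a sum of vectors of three kinds: one filler, one overt packet on a simple path, and one covert packet on a simple path. For these vectors, (1) is exactly conditions 1–3. If a certificate exists, Theorem 1 applies. Suppose that none exists.

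*(Achievability)* Let $\mathcal T$ be the convex cone generated by the code vectors and $-(0,\lambda,c)$. It is finitely generated. If $(1,0,0)\notin\mathcal T$, Farkas' lemma gives a functional $m+p\cdot d-\ell\cdot z$ that is nonpositive on $\mathcal T$. By the first paragraph of Appendix A, $\ell$ is then a certificate. Hence $(1,0,0)\in\mathcal T$.

In a representation of this vector, the coefficient of $-(0,\lambda,c)$ is positive, because every covert path loads a monitored link. Divide by that coefficient. We obtain nonnegative path flows and filler amounts that deliver $\lambda_f$ for each $f$, deliver a positive amount from Alice to Bob, and load each link $w$ by exactly $c_w$.

Multiply these amounts by $n$. Round the positive overt path flows to integers with sum $\lceil n\lambda_f\rceil$ for each $f$, and make each hop of each such path a stream. Keep one covert path with positive flow, and treat the other covert paths as filler. For a fixed $K$ and all large $n$, this is an $n$-plan of value $\Theta(n)$. Lemma 2 gives $M_T(\epsilon)=\Omega(T)$.

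*(Converse)* Consider the relays that Alice can reach without crossing a monitored link. This set excludes Bob, and every tunnel leaving it crosses a monitored link. Lemma 1 and the cut-set bound give $M_T(\epsilon)\le\sum_wz_w=O(T)$. ∎

## V. Coding Relays (Assumption 2)

The dichotomy in Theorem 2 comes from the fact that $\mathcal T$ is polyhedral. We now show that networks with coding relays can express linear constraints on entropies, for which no such property holds. Entropies are measured in payloads, that is, in units of $B$ bits.

An *entropy program* has unknowns $m$, $t$ and $h(\alpha)$, where $\alpha$ ranges over the nonempty subsets of $[k]=\{1,\dots,k\}$. It is a finite list of constraints
$$\sum_{\alpha\in\mathcal A}h(\alpha)+\sum_{\beta\in\mathcal B}\big(t-h(\beta)\big)+\chi m\le\kappa t.\tag{4}$$
Here $\mathcal A$ and $\mathcal B$ are lists with repetitions allowed, $\kappa\ge0$ is an integer, and $\chi\in\{0,1\}$. At least one constraint has $\chi=1$.

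We associate a network with each program. Every flow has rate one and has its own ingress and egress. Its overt path is a single tunnel, called its *bypass*. There is one main flow, whose ingress is called the *hub*. Every other flow belongs to a gate.

*Gates.* A gate $g$ has two existing relays $P$ and $Q$ as inputs. It adds a new flow, an encoder relay, a middle relay, an output relay $O$, and tunnels

- to the encoder, from $P$ and from the new ingress;
- to the middle relay from the encoder (the *gate tunnel*);
- to the new egress, from the middle relay and from $Q$;
- to $O$, from the middle relay and from the new ingress.

The purpose of a gate is to pass only information that both inputs hold. The *meet* of relays $Q_1,\dots,Q_j$ is built by a chain of gates. Let $O_0$ be the hub, and let $O_i$ be the output of a new gate with inputs $P=O_{i-1}$ and $Q=Q_i$. The meet is $O_j$.

*Meters.* Build the rest of the network in this order.

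1. For each occurrence of a term $h(\alpha)$, add a relay $U$ and a tunnel from the hub to $U$. This tunnel is the *meter* of the term.
2. For each $i\in[k]$, let $X_i$ be the meet of all relays $U$ whose set $\alpha$ contains $i$.
3. For each occurrence of a term $t-h(\beta)$, add a relay $Y$ with a tunnel from each $X_i$, $i\in\beta$. Add a further tunnel from the hub to $Y$, which is the meter of the term.
4. Add a tunnel from the meet of all the relays $Y$ to the main egress.
5. Add spare gates, with the hub as both inputs, until the number of gates exceeds every $\kappa$.
6. Add Alice and Bob as two further relays joined by one tunnel.

*Monitored links.* For each pair consisting of a flow and a gate, add a link crossed by the bypass of the flow and by the gate tunnel. For each constraint (4), add a link crossed by its meters, by the bypasses of $\kappa$ distinct gate flows, and by Alice's tunnel if $\chi=1$. Each link is also crossed by its own *padding tunnel*, which joins two otherwise isolated relays. Each link has background rate one and is a location by itself. There are no other crossings.

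The tunnel graph is acyclic, and the network satisfies the conditions of Section II. We call a family of random variables *quasi-uniform* if every subfamily is uniform on its support.

**Lemma 3.** The network of an entropy program has the following properties.

(a) Let $h$ be the entropy function of $k$ quasi-uniform variables, with $h([k])\le n$. There is a code with $m=0$ and all $d_f=n$ that uses no bypass, no padding tunnel and not Alice's tunnel. It sends $\lceil h(\alpha)\rceil$ payloads on the meter of a term $h(\alpha)$, $\lceil n-h(\beta)\rceil+1$ on the meter of a term $t-h(\beta)$, and $n$ on each remaining tunnel.

(b) Suppose that an $(m,d,z)$ code has all $d_f=N$ and all $z_w\le c_wN+\Delta$, where $\Delta\ge0$. Then there are $t\ge0$ and random variables $X_1,\dots,X_k,F$ such that $h(\alpha)=H(X_\alpha\mid F)\le N$ and every constraint (4) holds up to an additive $O(\Delta)$. The implied constant depends only on the program.

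**Proof.** *(Achievability)* Let $S_0$ be the $n$ main payloads, and let $S_g$ be those of gate $g$. Let $\Omega$ be the support of the given variables. Map the $2^{Bn}$ values of $S_0$ to $\Omega$ so that each point has at most $2\cdot2^{Bn}/|\Omega|$ preimages. Write the image as $(\xi_1,\dots,\xi_k)$.

Suppose that both inputs of a gate know a string $\zeta$ of $n$ payloads. They send it to the encoder and to the egress, and the gate tunnel carries $\zeta\oplus S_g$. The middle relay forwards this sum and the ingress forwards $S_g$. The egress then recovers $S_g$, and the output recovers $\zeta$. Spare gates use $\zeta=0$.

On the meter of $h(\alpha)$ the hub sends the index of $\xi_\alpha$ in its support. Every relay in the meet defining $X_i$ now knows $\xi_i$. So $X_i$ learns $\xi_i$ and forwards it, padded to length $n$.

By quasi-uniformity, at most $2\cdot2^{B(n-h(\beta))}$ values of $S_0$ give the same $\xi_\beta$. On the meter of $t-h(\beta)$ the hub sends the index of $S_0$ among these values. Every relay $Y$ learns $S_0$, and their meet passes it to the main egress.

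*(Converse)* Take independent uniform payloads, and identify each relay with everything it holds at the end of the code. Let $t$ be the largest load on a gate tunnel. Let $y_f$ be the load on the bypass of $f$, and let $I_f$ be its contents, which are a function of the payloads $S_f$ of that flow. The link shared with the most heavily loaded gate tunnel gives $y_f\le N+\Delta-t$. Hence
$$H(S_f\mid I_f)\ge t-\Delta.\tag{5}$$
Let $F$ consist of all the $I_f$ and the payloads of all gate flows. By independence, $H(S_0\mid F)\ge t-\Delta$.

Consider a gate $g$, and let $Z$ be the contents of its gate tunnel. Obtain $F'$ from $F$ by removing $S_g$ and keeping $I_g$. There is no path from the ingress of $g$ to $Q$, so $Q$ depends only on other flows. Thus $H(S_g\mid Q,F')=H(S_g\mid I_g)$. The egress recovers $S_g$ from $(Z,Q,I_g)$, so
$$t\ge H(Z\mid Q,F')=H(Z,S_g\mid Q,F')=H(S_g\mid I_g)+H(Z\mid Q,F).$$
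Now $O$ is a function of $(Z,S_g)$, and $Z$ is a function of $(P,S_g)$. With (5), we obtain
$$H(O\mid Q,F)\le\Delta,\qquad H(O\mid P,F)=0.$$
Decodability also gives $N=H(S_g\mid Q)\le y_g+t$.

In a chain of gates, each output is a function of $F$ and the preceding output. Consequently the meet $O_j$ of $Q_1,\dots,Q_j$ satisfies
$$H(O_j\mid Q_i,F)\le\Delta\qquad(1\le i\le j).\tag{6}$$

Set $h(\alpha)=H(X_\alpha\mid F)$. This is at most $N$, because every $X_i$ is a function of $(S_0,F)$. If the meter of a term $h(\alpha)$ has load $x$, then (6) gives
$$h(\alpha)\le H(U)+\sum_{i\in\alpha}H(X_i\mid U,F)\le x+k\Delta.$$
Next suppose that the meter of a term $t-h(\beta)$ has load $x$. The final meet and $F$ determine $S_0$, so (6) gives $H(S_0\mid Y,F)\le\Delta$. Therefore
$$t-\Delta\le H(S_0\mid F)\le H(Y\mid F)+\Delta\le h(\beta)+x+\Delta.$$

Thus each term of (4) is at most the load on its meter plus $O(\Delta)$, and $m$ is at most the load on Alice's tunnel. The link of the constraint carries at most $\kappa N+\Delta$ packets. Its $\kappa$ bypasses account for at least $\kappa(N-t)$ of them. Subtraction gives (4) up to $O(\Delta)$. ∎

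We use two known facts. First, fix a distribution of $k$ variables with finite range, and choose uniformly a sequence of length $N$ with exactly that empirical distribution, when one exists. The $k$ coordinate sequences are quasi-uniform. Their joint entropies are $N$ times the original ones up to $O(\log N)$, with a constant depending only on the size of the range [18]. We call this family a *type class of length $N$*.

Second, for four random variables define
$$G=I(\xi_3;\xi_4),\qquad V=I(\xi_2;\xi_4\mid\xi_3),$$
$$R=I(\xi_1;\xi_2)+I(\xi_3;\xi_4\mid\xi_1)+I(\xi_3;\xi_4\mid\xi_2)+I(\xi_2;\xi_3\mid\xi_4).$$
Matúš [14] proved that for every integer $s\ge1$,
$$G\le I(\xi_1;\xi_2)+I(\xi_3;\xi_4\mid\xi_1)+I(\xi_3;\xi_4\mid\xi_2)+\frac Vs+\frac{s+1}2\big[I(\xi_2;\xi_3\mid\xi_4)+I(\xi_3;\xi_4\mid\xi_2)\big].$$
This is series (ii) in the proof of [15, Theorem 2], with its last two variables identified. In particular,
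$$G\le V/s+2sR.\tag{7}$$
By averaging, (7) remains true when every term is conditioned on a further variable.

**Theorem 3.** For every rational $\gamma\in(1/2,1)$ there is a network, with unit-rate flows and single-link locations, such that under Assumption 2
$$M_T(\epsilon)=\Theta(T^\gamma).$$

**Proof.** Write $\gamma=\frac12+\frac p{2q}$ with integers $1\le p<q$ and $q\ge3$. Take $q-1$ quadruples of variables. Let $G_j,V_j,R_j$ be the expressions above for quadruple $j$, viewed as linear forms in $h$. For a sufficiently large integer constant $b$, consider the program
$$\begin{aligned}&R_1\le0,&&R_j\le bG_{j-1}\quad(2\le j\le q-1),\\&m\le G_p,&&V_j\le bG_{j+1}\quad(1\le j\le q-2).\end{aligned}\tag{8}$$
Each constraint has the form (4) with $\kappa=|\mathcal B|$. We use the network of this program.

*(Achievability)* ***Construction:*** Let $\rho$ be a large even integer and put $\theta=1/\rho$. Let $\xi_1,\xi_2$ be independent bits with $\mathbb P(\xi_1=1)=2\theta$ and $\mathbb P(\xi_2=1)=1/2$. Put $\xi_3=\xi_1(1-\xi_2)$ and $\xi_4=(1-\xi_1)\xi_2$. Distributions of this form are used in [14], [15] to show that the closed entropy cone is not polyhedral. Appendix B verifies that, in bits,
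$$G=\theta+O(\theta^2),\qquad R=O(\theta^2),\qquad V\le1.\tag{9}$$

We specify a quasi-uniform family for each block, with independent quadruples. For $j\ge2$, quadruple $j$ is a type class of this distribution of length $\rho^{j+1}$. Let $\Lambda=\lceil\ln\rho\rceil$. In every $\Lambda$th block, quadruple 1 is a type class of length $\Lambda\rho^2$. In the other blocks it is constant. This spreads its logarithmic error over $\Lambda$ blocks.

Append to each variable its own independent uniform string of $\rho^q$ payloads. This preserves quasi-uniformity and does not change any $G_j$, $V_j$ or $R_j$. With $n=12q\rho^q$, every block has
$$\rho^q\le h(\alpha)\le n/2\qquad\text{for all nonempty }\alpha.$$
Use the code of Lemma 3(a) in each block. Each tunnel that it uses is one stream, and the streams are ordered topologically.

***Analysis:*** Average over $\Lambda$ consecutive blocks. By (9), the averages in bits satisfy
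$$\bar G_j=(1+o(1))\rho^j,\qquad\bar R_j=O(\rho^{j-1}),\qquad\bar V_j\le\rho^{j+1}$$
for every $1\le j\le q-1$. Choose $\bar m=\bar G_p$, measured in payloads. For a fixed large $b$ and all large $\rho$, the averaged entropies satisfy (8), except that $\bar R_1$ is $O(1)$ instead of zero.

By Lemma 3(a), the average load on the link of each constraint is at most $\kappa n+O(1)$, including Alice's load $\bar m$. Every other link has load $n$. The padding tunnels make up any deficit, so condition (c) of an $n$-plan holds. Every stream has length $\Theta(n)$ in each block. Only one block per period differs from the others, so cumulative lengths differ from their averages by $O(n)$. This is condition (b).

We thus have $n$-plans of value $\Theta(n^{p/q})$ with a fixed $K$. Ratios of consecutive admissible values of $n$ tend to one, so Lemma 2 applies for all large $T$. It gives $M_T(\epsilon)=\Omega(n^{1+p/q})=\Omega(T^\gamma)$.

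*(Converse)* Take the code of Lemma 1 and lower all $d_f$ to a common integer $N=T-O(\sqrt T)$ with $N\le T$. Lemma 3(b) applies with $\Delta=\Theta(\sqrt T)$. For the resulting $h$, put
$$g_0=\Delta,\qquad g_j=\max\{\Delta,G_1,\dots,G_j\}\quad(1\le j<q),\qquad g_q=T.$$
For large $T$ this sequence is nondecreasing. By (8) and $h\le N$, we have $R_j=O(g_{j-1})$ and $V_j=O(g_{j+1})$ for $1\le j<q$. Apply (7) with $s=\lceil\sqrt{g_{j+1}/g_{j-1}}\rceil$. This gives $G_j=O(\sqrt{g_{j-1}g_{j+1}})$, and hence
$$g_j=O\big(\sqrt{g_{j-1}g_{j+1}}\big).$$
For a suitable constant $a$, the sequence $\ln g_j+aj^2$ is therefore convex. It follows that
$$m=O(g_p)=O\big(g_0^{1-p/q}g_q^{p/q}\big)=O(T^\gamma).\qquad∎$$

For the last result, let $\overline{\Gamma_k^*}$ be the closure of the set of entropy functions of $k$ random variables with finite range. It is a convex cone. Yashfe [16, Theorem 1] proved that no algorithm, given $k$ and an integer vector $v$, decides whether $v\in\overline{\Gamma_k^*}$.

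**Theorem 4.** Under Assumption 2, no algorithm decides whether a given network obeys the square-root law. This holds even for networks with unit-rate flows, unit background rates and single-link locations.

**Proof.** We may assume that $v$ is nonnegative and is indexed by the nonempty subsets of $[k]$. Let $b=1+2\max_\alpha v(\alpha)$. Construct the network of the program
$$b\,h(\alpha)\le v(\alpha)t,\qquad b\,(t-h(\alpha))\le(b-v(\alpha))t\quad\text{for all }\alpha,\qquad m\le t.$$
We show that it obeys the square-root law exactly when $v\notin\overline{\Gamma_k^*}$.

Suppose that $v\notin\overline{\Gamma_k^*}$. Lemmas 1 and 3(b) give $h=tv/b+O(\sqrt T)$ and $m\le t+O(\sqrt T)$. The function $h$ is an average of entropy functions, so it belongs to $\overline{\Gamma_k^*}$. The distance from $tv/b$ to this closed cone is $t$ times a positive constant. Hence $t$ and $m$ are $O(\sqrt T)$. Theorem 1 supplies the matching lower bound.

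Suppose that $v\in\overline{\Gamma_k^*}$, and fix $0<\eta<1/4$. Some distribution with rational probabilities has all its entropies within $\eta$ of $v/b$. For arbitrarily large $n$, its type class of length $n$ has all its entropies within $2\eta n$ of $nv/b$. In particular, $h([k])\le n$.

Take the code of Lemma 3(a), let Alice send $n$ payloads, and add padding. The resulting code has $m=n$, all $d_f=n$, and $z=nc+O(\eta n+1)$. A certificate would imply $n\le O(\eta n+1)$, with a constant independent of $\eta$ and $n$. This is false for small $\eta$ and large $n$. By Theorem 1, $M_T(\epsilon)=\omega(\sqrt T)$. ∎

## VI. Discussion

### A. The single link

The Poisson setting of [4] has one tunnel, one monitored link and one flow. Its two locations are the monitored link and the exit link. The certificates are the numbers $\ell\ge1$, so $C=2\sqrt\lambda$ and $C_0=\sqrt\lambda$. Half of the optimal throughput comes from extra packets before Bob. The other half comes from withholding packets from Steve.

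### B. Minimum cuts and effective conductance

Take a connected undirected graph of relays. Replace each edge $\{u,v\}$ by two opposite tunnels. Let each cross its own link and carry its own one-hop flow of rate $\lambda_{uv}$, with no background traffic. Under either assumption:

- If Willie watches one unknown link, $C_0$ is the minimum cut between Alice and Bob for the capacities $\sqrt{\lambda_{uv}}$, and $C=2C_0$.
- If all monitored links form one location, $C_0^2$ is the effective conductance between Alice and Bob for the conductances $\lambda_{uv}$.

To prove this, let $\phi$ map the relays to $[0,1]$, with value zero at Alice and one at Bob. Integrating the cut-set bounds for the sets $\{\phi\le s\}$ over $s\in(0,1)$ shows that $\ell_{uv}=(\phi(v)-\phi(u))_+$ is a certificate. Conversely, every certificate dominates one of this form: take $\phi$ to be the distance from Alice, truncated at one. In the first case $\|\ell\|=\sum\sqrt{\lambda_{uv}}\,|\phi(u)-\phi(v)|$, summed over edges. Its minimum is the minimum cut, and it equals the second term in the formula for $C$. In the second case $\|\ell\|^2=\sum\lambda_{uv}(\phi(u)-\phi(v))^2$, and Dirichlet's principle applies.

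### C. Routing as a defense

If the overt routes are shortest paths for some strictly positive link weights, Theorem 2 limits forwarding relays to $\Theta(\sqrt T)$ packets. Inconsistent routes can remove this protection. Suppose that one flow goes from a relay $u$ through Alice to Bob, and another goes from $u$ through Bob to Alice. Adding the two shortest-path conditions forces the tunnel from Alice to Bob to have length zero. Alice therefore attains a positive rate.

Shortest paths do not suffice against coding. The networks of Theorem 3 have throughput $o(T)$, so by Theorem 2 they have forwarding certificates. Their entire gain in order comes from coding the overt traffic, while Alice sends ordinary packets over a single tunnel.

### D. Limits of the results

The networks in Theorems 3 and 4 are built for the purpose, and we do not claim that intermediate exponents are typical. Our schemes may reorder overt packets, whereas those of [4] preserve their order. The exact constants are proved for the relative entropy criterion only.

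## VII. Future Work

A warden who sees the same overt packet on two links can correlate their timings, which further restricts the relays. We have not treated that case, non-Poisson flows, or delivery with a small probability of error. It would also be useful to find the smallest network with an intermediate exponent, and to learn whether one exists in which no two tunnels share a link.

## VIII. Conclusion

In the Poisson network model considered here, covert packet insertion obeys the square-root law exactly when a certificate exists, and certificates determine its constant under a relative entropy constraint. With forwarding relays the only alternative is a positive rate, and a shortest-path condition separates the two cases. With coding relays every rational exponent between $1/2$ and $1$ occurs, and the validity of the square-root law is undecidable.

## Appendix A: Proof of (3)

Let $\mathcal T$ be the convex cone generated by the code vectors and $-(0,\lambda,c)$. Suppose that a functional $m+p\cdot d-\ell\cdot z$ is nonpositive on $\mathcal T$. Sending one packet along $P_f$ gives $p_f\le\ell(P_f)$. The generator $-(0,\lambda,c)$ gives $p\cdot\lambda\ge\ell\cdot c=\sum_f\lambda_f\ell(P_f)$. Hence $p_f=\ell(P_f)$ for every $f$, and $\ell$ is a certificate.

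Now consider the open convex set
$$\mathcal O=\{(m,u,v):\ m>m_*,\ u_f>-\beta_f\text{ for all }f,\ v\in\operatorname{int}\mathcal U\}.$$
If it missed $\mathcal T$, some nonzero functional $am+p\cdot u-\ell\cdot v$ would be nonpositive on $\mathcal T$ and nonnegative on $\mathcal O$. The latter property gives $a\ge0$, $p\ge0$ and
$$am_*\ge p\cdot\beta+\|\ell\|.$$
If $a=0$ the functional vanishes, so we may take $a=1$. Then $\ell$ is a certificate with $\|\ell\|+\sum_f\beta_f\ell(P_f)\le m_*$, contrary to the choice of $m_*$.

Thus $\mathcal O$ meets $\mathcal T$. Since $\mathcal O$ is open, we can make the coefficients of the code vectors rational and the coefficient $\tau$ of $-(0,\lambda,c)$ positive. By concatenation, the common point is then $\sigma(m,d,z)-\tau(0,\lambda,c)$ for a single code. Repeating this code makes $\sigma<\min_f\beta_f$. Finally, lower each $d_f$ one unit at a time, if necessary, until $\sigma d_f<\tau\lambda_f$. This gives (3). ∎

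## Appendix B: Proof of (9)

Given $\xi_1$, one of $\xi_3,\xi_4$ is constant. The same is true given $\xi_2$. Since $\xi_1$ and $\xi_2$ are independent, the first three terms of $R$ vanish. Also $V\le H(\xi_2)=1$.

Let $H_2$ be the binary entropy function, so that $H_2(x)=x\log_2(e/x)+O(x^2)$. Put $u=\theta/(\frac12+\theta)$. If $\xi_4=1$, all four variables are determined. The event $\xi_4=0$ has probability $\frac12+\theta$. Given this event, $\xi_2=1$ and $\xi_3=1$ are disjoint events, each of probability $u$. Therefore
$$G=H_2(\theta)-\big(\tfrac12+\theta\big)H_2(u)=\theta\log_2(u/\theta)+O(\theta^2)=\theta+O(\theta^2),$$
$$R=\big(\tfrac12+\theta\big)\Big[H_2(u)-(1-u)H_2\Big(\frac u{1-u}\Big)\Big]=O(\theta^2).\qquad∎$$

## References

[1] B. A. Bash, D. Goeckel and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

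[2] L. Wang, G. W. Wornell and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] R. Soltani, D. Goeckel, D. Towsley and A. Houmansadr, "Fundamental limits of covert packet insertion," arXiv:1903.11640, 2019.

[5] T. G. Dvorkind and A. Cohen, "Rate vs. covertness for the packet insertion problem," IEEE conference paper, 2018.

[6] B. Jiang, P. Nain and D. Towsley, "Covert cycle stealing in a single FIFO server," arXiv:2003.05135, 2020.

[7] A. V. S. S. Sahithi, A. Yardi and J. Ravi, "Fundamental limits of covert queueing under busy-period observations," arXiv:2610.13911, 2026.

[8] S. Kadhe, S. Jaggi, M. Bakshi and A. Sprintson, "Reliable, deniable, and hidable communication over multipath networks," *Proc. IEEE ISIT*, 2014.

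[9] A. Sheikholeslami, M. Ghaderi, D. Towsley, B. A. Bash, S. Guha and D. Goeckel, "Multi-hop routing in covert wireless networks," arXiv:1803.04100, 2018.

[10] P. Venkitasubramaniam, T. He and L. Tong, "Anonymous networking amidst eavesdroppers," arXiv:0710.4903, 2007.

[11] K. Onaga and O. Kakusho, "On feasibility conditions of multicommodity flows in networks," *IEEE Trans. Circuit Theory*, vol. 18, 1971.

[12] T. Chan and A. Grant, "Dualities between entropy functions and network codes," arXiv:0708.4328, 2007.

[13] R. Dougherty and K. Zeger, "Nonreversibility and equivalent constructions of multiple-unicast networks," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[14] F. Matúš, "Infinitely many information inequalities," *Proc. IEEE ISIT*, 2007.

[15] T. Kaced and A. Romashchenko, "Conditional information inequalities for entropic and almost entropic points," *IEEE Trans. Inf. Theory*, vol. 59, 2013; arXiv:1207.5742.

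[16] G. Yashfe, "On the recognition problem for limits of entropy functions," arXiv:2509.06302, 2025.

[17] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[18] T. H. Chan and R. W. Yeung, "On a relation between information inequalities and group theory," *IEEE Trans. Inf. Theory*, vol. 48, 2002.
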